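\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\newcommand{\proof}{\par{\it Proof}. \ignorespaces}
\newcommand{\eproof}{\hfill$\Box$\par\medskip}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\JJ}{{\mathsf J}}
\newcommand{\QQ}{{\mathcal Q}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\VV}{{\mathcal V}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Port-Hamiltonian systems with port-Hamiltonian linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
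\maketitle

\begin{abstract}
Beattie, Mehrmann, Xu and Zwart call a nonlinear descriptor system port-Hamiltonian if its linearization along every trajectory is port-Hamiltonian, with the Hessian of the Hamiltonian as energy matrix. We ask which classical port-Hamiltonian systems with constant coefficient matrices have this property. For lossless systems with lossless linearizations and positive definite Hessian, a complete normal form is derived. Its nonlinear oscillating blocks are exactly the nonquadratic Hesse potentials of conical affine special K\"ahler geometry, and they require a $1{:}1$ resonance. For arbitrary dissipation, on a convex state space that no input can drive the system out of, the property is shown to force the Hamiltonian to be quadratic along the controllable subspace. For positive definite Hessians, a given linearization at the energy minimum admits a nonquadratic Hamiltonian on such a space if and only if it has an uncontrollable eigenvalue that is zero or damped. This rank test is extended to descriptor systems of index two with a constant constraint matrix.
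\end{abstract}

\section{Introduction}

Nonlinear models are routinely replaced by their linearization along a reference trajectory. If the model is energy based, one would like the linearization to be energy based as well. We study this for \emph{port-Hamiltonian (pH) systems}
\begin{align}
\dot x&=(J-R)\nabla\HH(x)+(B-P)u,\nonumber\\
y&=(B+P)^T\nabla\HH(x)+(S+N)u,\label{pH}
\end{align}
and for their constrained versions. Here $\HH$ is a smooth function on a connected open set $\Omega\subseteq\RR^n$, and the inputs are smooth with arbitrary values in $\RR^m$. The coefficient matrices are constant and satisfy
\[
J=-J^T,\qquad N=-N^T,\qquad W:=\begin{bmatrix}R&P\\P^T&S\end{bmatrix}=W^T\ge0 .
\]

Beattie, Mehrmann, Xu and Zwart \cite{BMXZ} introduced linear time-varying \emph{port-Hamiltonian descriptor systems (pHDAEs)}. They then defined a nonlinear pHDAE by requiring that all its linearizations be linear pHDAEs whose energy matrix is the Hessian of $\HH$, see \cite[Definition~16]{BMXZ}. To keep the two nonlinear notions apart, we call such systems \emph{variationally port-Hamiltonian (vpH)}. It is remarked in \cite{BMXZ} that the systems \eqref{pH} and constrained multibody systems belong to this class. However, a mass on a nonlinear spring already does not, see Example~\ref{ex:spring}. This leads to the question of the present paper: \emph{which port-Hamiltonian systems are variationally port-Hamiltonian?}

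One might expect the answer to be `only the linear ones'. There are exceptions, and they can be described precisely.

Our first topic is the lossless case $W=0$ with $\nabla^2\HH>0$. The linearizations are then lossless too, for instance, if the unforced flow is forward complete and the sublevel sets of $\HH$ have finite volume. Theorem~\ref{thm:nf} classifies all such systems with lossless linearizations. They are direct sums of a linear system that carries the ports, a part that does not move, and oscillators whose Hamiltonians are, up to a constant factor, locally given by
\[
x=z+\overline{\Phi'(z)},\qquad \HH(x)=\tfrac12\bigl(|z|^2-|\Phi'(z)|^2\bigr),\qquad z\in\CC^d .
\]
Here $\Phi$ is any holomorphic function that is homogeneous of degree two and satisfies $\|\Phi''\|<1$. These are the potentials of conical affine special K\"ahler geometry, which originates in supersymmetric field theory.

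Our second topic is the case of arbitrary dissipation, on $\RR^n$ or on a convex state space that is forward invariant under all constant inputs. Theorem~\ref{thm:ports} shows that $\HH$ is then quadratic along the controllable subspace, so that the input-output map is affine for every initial state. For $\nabla^2\HH>0$, Theorem~\ref{thm:hautus} decides by a rank test at the energy minimum whether a nonquadratic Hamiltonian is possible at all.

The vpH property is a form of \emph{differential passivity} \cite{FS,vdS}. Conditions under which the Hessian serves as a differential storage function were given by Spirito, Maschke and Le Gorrec \cite{SML}, see also \cite[Remark~18]{SB}. Our starting inequality \eqref{crit} is of this type, and the contribution here is to determine its solutions. Forni, Sepulchre and van der Schaft \cite{FSS} observed that the input vector fields must preserve the storage metric; this is the first step of the induction in Theorem~\ref{thm:ports}. Camlibel and van der Schaft \cite[Section~7]{CS} proved that convex quadratic Hamiltonians give differential passivity. They also showed that a scalar integrator is incrementally passive only for quadratic $\HH$, and indicated that this should extend to more general systems. For the Hessian as storage, Theorem~\ref{thm:hautus} shows exactly how far such a converse holds. Contraction in a constant metric, a different requirement, is characterized in \cite{SB}.

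Two families of flows that preserve the Hessian of their Hamiltonian are known. One consists of the flows with straight orbits of Koch and Lomel\'\i\ \cite{KL}, whose separation of a symmetric and a skew-symmetric part reappears in Lemma~\ref{lem:killing}. The other consists of the canonical circle actions on conical affine special K\"ahler manifolds, see \cite{CM}. The description of these manifolds by a holomorphic prepotential is classical \cite{ACD,Freed}. What appears to be new is the converse, namely that conservation of a definite Hessian forces this geometry.

The paper is arranged in the following way. Section~\ref{sec:def} contains the definitions and a pointwise criterion. Lossless systems are classified in Section~\ref{sec:lossless}, and dissipation is added in Section~\ref{sec:diss}. Section~\ref{sec:dae} deals with descriptor systems.

\section{Variationally port-Hamiltonian systems}\label{sec:def}

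We begin by recalling Definitions 5 and 16 of \cite{BMXZ}.

\begin{definition}\label{def:lin}
A linear time-varying system
\begin{equation}\label{ltv}
E\dot\xi={\mathcal A}\xi+{\mathcal B}v,\qquad \eta={\mathcal C}\xi+{\mathcal D}v
\end{equation}
is a \emph{pHDAE} if its coefficients can be written as
\[
{\mathcal A}=(\tilde J-\tilde R)\QQ-E\tilde K,\quad {\mathcal B}=\tilde B-\tilde P,\quad {\mathcal C}=(\tilde B+\tilde P)^T\QQ,\quad {\mathcal D}=\tilde S+\tilde N
\]
with continuous matrix functions, where $E,\QQ$ are continuously differentiable, $\tilde N=-\tilde N^T$, and
\begin{itemize}
\item[i)] $\QQ^TE=E^T\QQ$ and $\frac{d}{dt}(\QQ^TE)=\QQ^T(E\tilde K-\tilde J\QQ)+(E\tilde K-\tilde J\QQ)^T\QQ$;
\item[ii)] $\QQ^TE\ge0$;
\item[iii)] $\tilde W:=\begin{bmatrix}\QQ^T\tilde R\QQ&\QQ^T\tilde P\\\tilde P^T\QQ&\tilde S\end{bmatrix}$ is symmetric and positive semidefinite.
\end{itemize}
A nonlinear descriptor system with Hamiltonian $\HH$ is \emph{variationally port-Hamiltonian (vpH)} if its linearization along every trajectory is a pHDAE in which $\QQ^TE$ is the Hessian of $\HH$ along that trajectory.
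\end{definition}

In \cite{BMXZ}, condition ii) is phrased as a lower bound. We read it as semidefiniteness in the nonlinear case, just as is done there in the linear case. The auxiliary matrices can be eliminated as follows.

\begin{lemma}\label{lem:rho}
If \eqref{ltv} is a pHDAE, then $\tilde W$ is the matrix of the quadratic form
\begin{equation}\label{rho}
\rho(\xi,v)=v^T({\mathcal C}\xi+{\mathcal D}v)-(\QQ\xi)^T({\mathcal A}\xi+{\mathcal B}v)-\tfrac12\,\xi^T\tfrac{d}{dt}(\QQ^TE)\,\xi .
\end{equation}
Conversely, if $\QQ$ is smooth and pointwise invertible, $\QQ^TE=E^T\QQ\ge0$ and $\rho\ge0$, then \eqref{ltv} is a pHDAE with this $\QQ$.
\end{lemma}
\proof
The first claim follows by inserting the representation and i) into \eqref{rho}. For the converse, let $\tilde R$ be the symmetric matrix with $(\QQ\xi)^T\tilde R\QQ\xi=\rho(\xi,0)$, and put $\tilde K=0$ and $\tilde J={\mathcal A}\QQ^{-1}+\tilde R$. Then i) holds. The matrices $\tilde B,\tilde P,\tilde S=\tilde S^T$ and $\tilde N$ are determined by ${\mathcal B},{\mathcal C},{\mathcal D}$, and iii) follows from the first computation.
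\eproof

For the system \eqref{pH} we use the abbreviations
\[
Q=\nabla^2\HH,\qquad L=J-R,\qquad F=B-P,\qquad f=L\nabla\HH,\qquad A=LQ .
\]
We write $\partial_wQ$ for the derivative of $Q$ in the direction $w$, and $\dot Q(x,u)=\partial_{f(x)+Fu}Q(x)$ for its derivative along solutions. The symmetry of third derivatives means that
\begin{equation}\label{sym}
(\partial_wQ)\xi=(\partial_\xi Q)w .
\end{equation}
A function is called \emph{quadratic} if it is a polynomial of degree at most two. All properties considered below are invariant under affine changes of the state variable.

\begin{lemma}\label{lem:crit}
If \eqref{pH} is vpH, then $Q\ge0$ and
\begin{equation}\label{crit}
\begin{bmatrix}QRQ-\frac12\dot Q&QP\\P^TQ&S\end{bmatrix}\ge0\qquad\mbox{for all }x\in\Omega,\ u\in\RR^m .
\end{equation}
Conversely, \eqref{pH} is vpH if $Q>0$ and \eqref{crit} holds, in particular if $Q>0$ and $\dot Q\le0$. It is also vpH if $Q\ge0$ and $\dot Q\equiv0$.
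\end{lemma}
\proof
The linearization has $E=I$, which forces $\QQ=Q$, and it has ${\mathcal A}=LQ$, ${\mathcal B}=F$, ${\mathcal C}=(B+P)^TQ$, ${\mathcal D}=S+N$. The matrix of \eqref{rho} is therefore the one in \eqref{crit}. Every pair $(x,u)$ occurs on some trajectory, so Lemma~\ref{lem:rho} gives the first two claims. If $\dot Q\equiv0$, the constant matrices of \eqref{pH} together with $\tilde K=0$ satisfy Definition~\ref{def:lin}.
\eproof

We denote by $\JJ_d=\left[\begin{smallmatrix}0&I_d\\-I_d&0\end{smallmatrix}\right]$ the canonical structure matrix.

\begin{example}\label{ex:spring}{\rm
A damped mass on a spring has $\HH=V(q)+\frac12p^2$ on $\RR^2$, with $J=\JJ_1$, $R=\diag(0,r)$, $B=[0,1]^T$ and $P=0$. The $(1,1)$ entry of \eqref{crit} gives $V'''(q)p\le0$ for all $q$ and $p$. Hence the system is not vpH unless $V$ is quadratic, however large the damping $r$ may be.
}\end{example}

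We will repeatedly use the subspace of directions in which $\HH$ is quadratic,
\[
\NN:=\{w\in\RR^n\mid \partial_wQ(x)=0\mbox{ for all }x\in\Omega\}.
\]

\begin{lemma}\label{lem:N}
A vector $w$ belongs to $\NN$ if and only if $Q(x)w$ is independent of $x$. If $\Omega$ is convex and $Z$ has full row rank with $\ker Z=\NN$, then $\HH(x)=g(x)+h(Zx)$ with $g$ quadratic and $h$ smooth on $Z\Omega$. This formula extends $\HH$ to $\Omega+\NN$, and
\begin{equation}\label{shift}
Q(x+w)=Q(x),\qquad \nabla\HH(x+w)=\nabla\HH(x)+Qw\qquad\mbox{for }w\in\NN .
\end{equation}
\end{lemma}
\proof
The first claim follows from \eqref{sym}. Let $g$ be the second order Taylor polynomial of $\HH$ at some point. For $w\in\NN$ the function $\partial_w(\HH-g)$ has zero gradient and vanishes at that point. So $\HH-g$ is constant on each of the convex sets $(x+\NN)\cap\Omega$, and the remaining claims follow.
\eproof

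\section{Lossless systems}\label{sec:lossless}

Throughout this section $W=0$. We say that \eqref{pH} \emph{conserves its Hessian} if $\dot Q(x,u)=0$ for all $x$ and $u$. For $Q\ge0$ this means precisely that the system is vpH and that its linearizations are lossless, i.~e., $\tilde W=0$. In the usual physical situations the second requirement is automatic.

\begin{lemma}\label{lem:rec}
A vpH system \eqref{pH} with $W=0$ conserves its Hessian in each of the following cases.
\begin{itemize}
\item[i)] For $u=0$ all solutions exist in $\Omega$ for all $t\ge0$, and the sublevel sets of $\HH$ have finite volume.
\item[ii)] The system is reversible, i.~e., there is an invertible matrix $\Theta$ with $\Theta\Omega=\Omega$, $\HH(\Theta x)=\HH(x)$ and $\Theta J\Theta^T=-J$.
\end{itemize}
\end{lemma}
\proof
By \eqref{crit} we have $\dot Q(x,u)\le0$. Since $\dot Q$ is affine in $u$, it does not depend on $u$.

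i) The maps $\phi_t$ of the unforced flow are injective, and they preserve volume because $\tr(JQ)=0$. The function $\tau=\tr Q$ does not increase along the flow. If $\dot Q(x^0)\ne0$, then there is a small ball $U$ around $x^0$ with $\sup_U\tau\circ\phi_1<\inf_U\tau$. Hence $\phi_j(U)\cap U=\emptyset$ for $j=1,2,\dots$, and by injectivity the sets $\phi_j(U)$ are pairwise disjoint. They have the same positive volume and lie in one sublevel set of $\HH$, which is impossible.

ii) We have $f(\Theta x)=-\Theta f(x)$ and $\Theta^TQ(\Theta x)\Theta=Q(x)$. It follows that $\dot Q(x)=-\Theta^T\dot Q(\Theta x)\Theta\ge0$.
\eproof

Conservation of the Hessian is an overdetermined third order equation for $\HH$. The classification rests on the fact that it can be integrated once.

\begin{lemma}\label{lem:killing}
Let $W=0$. Then $\dot Q(x,0)=0$ on $\Omega$ if and only if there are a constant matrix $\Sigma=-\Sigma^T$ and a constant vector $a$ with
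\begin{equation}\label{Y}
Q(x)J\nabla\HH(x)=\Sigma x+a .
\end{equation}
In this case $QJQ=\Sigma$ on $\Omega$. In particular $M:=A^2=J\Sigma$ is constant, and all unforced solutions satisfy the linear equation $\ddot x=Mx+Ja$.
\end{lemma}
\proof
By \eqref{sym}, the Jacobian of $Y=QJ\nabla\HH$ is $\dot Q(x,0)+QJQ$. The first term is symmetric and the second is skew-symmetric. So $\dot Q(\cdot,0)=0$ if and only if the Jacobian of $Y$ is skew-symmetric. In this case $\partial_k\partial_jY_i$ is symmetric in $(j,k)$ and skew-symmetric in $(i,j)$, and thus zero. Hence the Jacobian is constant. Finally, $\ddot x=JY(x)$.
\eproof

We next describe the blocks that belong to a single frequency.

\begin{definition}\label{def:special}
A smooth function $\HH$ on an open subset of $\RR^{2d}$ is a \emph{special potential} if
\[
Q>0,\qquad Q\JJ_dQ=\JJ_d,\qquad \nabla\HH(x)=Q(x)x .
\]
\end{definition}

These are the Hesse potentials of positive definite conical affine special K\"ahler structures, written in flat coordinates \cite{CM}. The next lemma is a version of their known description by a prepotential \cite{ACD,Freed}, and we include a short proof in scattering variables. We identify $(q,p)\in\RR^{2d}$ with $q+ip\in\CC^d$. Then $\JJ_d$ is multiplication by $-i$, and the Euclidean product is $\langle a,b\rangle={\rm Re}(\bar a^Tb)$. We write $\Phi'$ and $\Phi''$ for the complex gradient and Hessian.

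\begin{lemma}\label{lem:prep}
The special potentials are exactly the functions that are locally given by
\begin{equation}\label{prep}
x=z+\overline{\Phi'(z)},\qquad \HH(x)=\tfrac12\bigl(|z|^2-|\Phi'(z)|^2\bigr)+{\rm const},
\end{equation}
with $\Phi$ holomorphic, $z^T\Phi'(z)=2\Phi(z)$ and $\|\Phi''(z)\|_2<1$. The matrix $T=(I-Q)(I+Q)^{-1}$ then represents the map $\zeta\mapsto\overline{\Phi''(z)\zeta}$. In particular, $\HH$ is real analytic, and it is locally quadratic if and only if $\Phi$ is.
\end{lemma}
\proof
The relation $T=(I-Q)(I+Q)^{-1}$ is a bijection between the matrices $Q>0$ and the symmetric matrices $T$ with $\|T\|_2<1$. Moreover,
\[
(I+Q)(T\JJ_d+\JJ_dT)(I+Q)=2(\JJ_d-Q\JJ_dQ).
\]
So $Q\JJ_dQ=\JJ_d$ if and only if $T$ is antilinear, i.~e., $T\zeta=\overline{C\zeta}$ with a complex matrix $C$. Such a map is symmetric if and only if $C=C^T$.

Let $\HH$ be a special potential. Then $z=\frac12(x+\nabla\HH)$ is a local coordinate. Define $w(z)$ by $\bar w=\frac12(x-\nabla\HH)$, so that $d\bar w=T\,dz$. Thus $w$ is holomorphic with symmetric Jacobian $C$. From $\nabla\HH=Qx$ we get $\bar w=Tz$, i.~e., $w=Cz$. Therefore $\Phi=\frac12z^Tw$ satisfies $\Phi'=w$ and $z^T\Phi'=2\Phi$. Finally, the function $\frac12\langle x,\nabla\HH\rangle=\frac12(|z|^2-|w|^2)$ has the gradient $\frac12(\nabla\HH+Qx)=\nabla\HH$. This gives \eqref{prep}.

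Conversely, let $\Phi$ be given and put $T\zeta=\overline{\Phi''\zeta}$. Then $dx=(I+T)\,dz$, so $x$ is a local coordinate. Homogeneity gives $\Phi''z=\Phi'$, hence $x=(I+T)z$ and
\[
d\HH=\langle z,dz\rangle-\langle Tz,T\,dz\rangle=\langle(I-T)z,dx\rangle .
\]
So $\nabla\HH=(I-T)z=z-\overline{\Phi'(z)}$ and $Q=(I-T)(I+T)^{-1}$. The three conditions of Definition~\ref{def:special} follow.
\eproof

We can now state the normal form.

\begin{theorem}\label{thm:nf}
Consider \eqref{pH} with $W=0$ and $Q\ge0$.
\begin{itemize}
\item[i)] Let $B=0$. The system conserves its Hessian if and only if there are affine coordinates $x=(x_0,x_1,\dots,x_r)$ and constants $0<\omega_1<\dots<\omega_r$ such that $J=\diag(J_0,\JJ_{d_1},\dots,\JJ_{d_r})$ and, near every point of $\Omega$,
\begin{equation}\label{nf}
\HH(x)=\HH_0(x_0)+\sum_{k=1}^r\omega_k\HH_k(x_k),
\end{equation}
where $\HH_1,\dots,\HH_r$ are special potentials and $\nabla^2\HH_0\,J_0\nabla\HH_0$ is constant. If $Q>0$, the last condition says that $J_0=0$. Any of the blocks may be absent.
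\item[ii)] Let $Q>0$ and let $B$ be arbitrary. The system conserves its Hessian if and only if, in suitable affine coordinates, it is near every point the direct sum of a system as in i) and a lossless system with quadratic Hamiltonian that carries all the ports.
\end{itemize}
\end{theorem}
\proof
i) If \eqref{nf} holds, then $QJ\nabla\HH$ has a constant block followed by the blocks $\omega_k^2\JJ_{d_k}x_k$. So the Hessian is conserved by Lemma~\ref{lem:killing}.

Conversely, let the Hessian be conserved, and consider the constant matrix $M=A^2$. Fix a point and put $K=Q^{1/2}JQ^{1/2}$. For every polynomial $\pi$ we have
\[
\pi(A)A=JQ^{1/2}\pi(K)Q^{1/2}.
\]
Since $K$ is skew-symmetric, it is annihilated by a polynomial $\pi(s)=s\prod_k(s^2+\omega_k^2)$ with distinct $\omega_k>0$. It follows that $M\prod_k(M+\omega_k^2I)=0$. Hence there are linear coordinates in which
\[
M=\diag(0,-\omega_1^2I,\dots,-\omega_r^2I).
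\]
From $M=JQJQ$ we obtain $MJ=JM^T$ and $Q(x)M=M^TQ(x)$ for all $x$. So $J=\diag(J_k)$ and $Q(x)=\diag(Q_k(x))$ are block diagonal, and $\HH$ is locally a sum of functions of the individual blocks.

For $k\ge1$ we have $(J_kQ_k)^2=-\omega_k^2I$, so $J_k$ and $Q_k$ are invertible. Choose a basis in which $J_k=\JJ_{d_k}$. Then the $k$th diagonal block of $\Sigma$ is $Q_k\JJ_{d_k}Q_k=\omega_k^2\JJ_{d_k}$. Since this block is invertible, a translation of $x_k$ removes the $k$th block of $a$ in \eqref{Y}. That block of \eqref{Y} then reads $\nabla_{x_k}\HH=Q_kx_k$. Thus the $k$th summand is $\omega_k$ times a special potential.

For $k=0$ we have $(J_0Q_0)^2=0$. The skew-symmetric matrix $K_0=Q_0^{1/2}J_0Q_0^{1/2}$ therefore satisfies $K_0^3=0$, and so $K_0=0$. Hence
\begin{equation}\label{iso}
Q_0J_0Q_0=0,
\end{equation}
and the corresponding block of \eqref{Y} is constant. If $Q>0$, then \eqref{iso} gives $J_0=0$.

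ii) A direct sum of the stated kind conserves its Hessian. Conversely, $\dot Q\equiv0$ implies $\ran B\subseteq\NN$, so $QB$ is constant by Lemma~\ref{lem:N}. Then all the matrices
\begin{align*}
A^{2j}B&=M^jB,& A^{2j+1}B&=M^jJQB,\\
QA^{2j}B&=(M^T)^jQB,& QA^{2j+1}B&=(M^T)^j\Sigma B
\end{align*}
are constant. So the $A$-invariant subspace $\VV=\sum_j\ran A^jB$ is independent of $x$ and contained in $\NN$. In coordinates adapted to the constant splitting $\VV\oplus(Q\VV)^\perp$, the matrix $Q$ is block diagonal with constant first block, and the second block of $B$ vanishes. The invariance of $\VV$ gives $J_{21}=0$, and hence $J_{12}=0$. It remains to apply i) to the second block.
\eproof

\begin{example}\label{ex:cone}{\rm
Let $\Phi(z)=\varepsilon z_2^3/z_1$ on the cone $\{|z_2|<|z_1|\}\subset\CC^2$. After multiplication by a cutoff function of $|z_2/z_1|$, the gradient $\Phi'$ extends to a map on $\CC^2$ that is positively homogeneous of degree one and smooth away from $0$. Its Lipschitz constant is $O(\varepsilon)$. For small $\varepsilon>0$ the map
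\[
x=\bigl(z_1-\varepsilon\,\bar z_2^{\,3}/\bar z_1^{\,2},\ \ z_2+3\varepsilon\,\bar z_2^{\,2}/\bar z_1\bigr)
\]
is therefore a diffeomorphism onto an open cone $\Omega\subset\RR^4$. On this cone, \eqref{prep} defines a nonquadratic Hamiltonian with $Q>0$ and bounded sublevel sets. The solutions of $\dot x=\JJ_2\nabla\HH$ are given by $z(t)=e^{-it}z(0)$. We obtain a nonlinear, complete, lossless vpH system all of whose orbits are ellipses of period $2\pi$.
}\end{example}

The two frequencies in this example coincide, the apex of the cone is missing, and the energy surfaces are not compact. None of these features can be avoided.

\begin{corollary}\label{cor:rigid}
Suppose that $W=0$, $J$ is invertible, $Q>0$, and the Hessian is conserved. Then $\HH$ is real analytic. It is quadratic if one of the following conditions holds:
\begin{itemize}
\item[i)] at some point all eigenvalues of $A$ are simple;
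\item[ii)] $\HH$ has a critical point in $\Omega$;
\item[iii)] some level set of $\HH$ has a compact connected component.
\end{itemize}
\end{corollary}
\proof
Apply Theorem~\ref{thm:nf}~i) to the unforced system. The block $x_0$ is absent, so $\HH$ is real analytic by Lemma~\ref{lem:prep}. It therefore suffices to show that $Q$ is constant on some open set. Differentiating $\nabla\HH=Qx$ and using \eqref{sym}, we see that $Q$ is locally constant along rays from the origin.

In case i) all $d_k$ equal one, and $z\Phi'=2\Phi$ gives $\Phi=cz^2$. In case ii) the critical point is $x=0$, and by continuity $Q=Q(0)$ near $0$.

In case iii) we may assume that there is no critical point. Let $\Phi_k$ be the prepotential of $\HH_k$. By Lemma~\ref{lem:prep}, $\sigma=\sum_k\|\Phi_k''\|_F^2$ is a function of $Q(x)$ alone. So it is defined on all of $\Omega$ and is locally constant along rays. It attains a maximum on the compact component at some point $x^*$. The rays are transversal to the level set, since $x^T\nabla\HH=x^TQx>0$. Hence $x^*$ is a local maximum of $\sigma$ in $\Omega$. In the coordinates $(z_1,\dots,z_r)$, the function $\sigma$ is a sum of squared moduli of holomorphic functions. By the maximum principle these functions are constant near $x^*$, and so is $Q$.
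\eproof

Part iii) is related to Lu's theorem that complete special K\"ahler manifolds are flat \cite{Lu}.

If $Q$ is singular, then Theorem~\ref{thm:nf} describes the block $\HH_0$ only by an equation. On the whole space this block can be determined as well.

\begin{theorem}\label{thm:entire}
Let $W=0$, $\Omega=\RR^n$ and $Q\ge0$. Then \eqref{pH} conserves its Hessian if and only if $\HH(x)=g(x)+h(Zx)$, where $g$ is quadratic, $h$ is smooth, and
\begin{equation}\label{Z}
ZJZ^T=0,\qquad ZJ\nabla g\equiv0,\qquad ZB=0 .
\end{equation}
\end{theorem}
\proof
If \eqref{Z} holds, then $Zx$ is constant along all solutions, and $Q$ depends only on $Zx$.

Conversely, use the coordinates of Theorem~\ref{thm:nf}~i) for the unforced system. Since $Q$ is block diagonal on all of $\RR^n$, the decomposition \eqref{nf} is global. The functions $\HH_1,\dots,\HH_r$ are quadratic by Corollary~\ref{cor:rigid}~ii).

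Let $e_0+U$ be the affine hull of the range of $\nabla\HH_0$, where $U$ is a subspace. Then $\ran Q_0\subseteq U$ everywhere. The range of the gradient of a differentiable convex function on a Euclidean space lies between the effective domain of its conjugate and the relative interior of that domain \cite[Theorem~23.4, Corollary~23.5.1]{Roc}. So the range of $\nabla\HH_0$ has interior points in $e_0+U$. By Sard's theorem there is a point with $\ran Q_0=U$, and \eqref{iso} at this point gives $J_0U\subseteq U^\perp$.

By Lemma~\ref{lem:N}, the space $\NN$ contains every vector whose block $x_0$ lies in $U^\perp$. In particular $f(x)-f(x')\in\NN$ for all $x,x'$. Consequently
\[
\partial_{f(x)}Q(x')=\partial_{f(x')}Q(x')=0,
\]
which means that $f(x)\in\NN$. We also have $\ran B\subseteq\NN$. With $g,h,Z$ from Lemma~\ref{lem:N} we obtain $Zf=0$ and $ZB=0$. Since $\ran Z^T=\NN^\perp\subseteq U\times\{0\}$, we have $ZJZ^T=0$. Finally, $ZJ\nabla g=Zf-ZJZ^T\nabla h=0$.
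\eproof

\begin{remark}{\rm
Convexity is essential in Theorem~\ref{thm:entire}. Koch and Lomel\'\i\ \cite[Theorem~1.6, Lemma~2.1]{KL} give a homogeneous quartic on $\RR^8$ that conserves its Hessian but is not a function of Poisson commuting linear forms.
}\end{remark}

\section{Systems with dissipation}\label{sec:diss}

We now allow any $W\ge0$. If $R>0$, then \eqref{crit} imposes few restrictions near an equilibrium.

\begin{example}\label{ex:local}{\rm
Let $J=\JJ_1$, $R=I$, $B=[1,0]^T$, $P=0$ and $\HH=\frac12|x|^2+x_2^4$. Then $\dot Q=\diag(0,24x_2\dot x_2)$ does not depend on $u$ and vanishes at the origin, while $QRQ\ge I$. So the system is vpH on a small disc. It is nonlinear, and its linearization is controllable.
}\end{example}

In this example a large input drives the state out of the disc. The situation changes completely when this is excluded.

\begin{definition}
The system \eqref{pH} is called \emph{global} if $\Omega=\RR^n$, or if $\Omega$ is convex and for every constant input all solutions exist in $\Omega$ for all $t\ge0$.
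\end{definition}

\begin{theorem}\label{thm:ports}
Let \eqref{pH} be global and vpH. Then the controllable subspace
\[
\VV=\ran[F,\,A(x)F,\,\dots,\,A(x)^{n-1}F]
\]
is independent of $x$, and it satisfies $\VV\subseteq\NN$ and $\Omega+\VV=\Omega$. This has the following consequences.
\begin{itemize}
\item[i)] If $(A(x),F)$ is controllable at one point, then $\Omega=\RR^n$ and $\HH$ is quadratic.
\item[ii)] Let $(x,u,y)$ be a trajectory of \eqref{pH}, let $x^0\in\Omega$ be arbitrary, and let
\[
\dot\xi=LQ(x^0)\xi+Fv,\quad \xi(0)=0,\qquad \eta=(B+P)^TQ(x^0)\xi+(S+N)v .
\]
Then $(x+\xi,u+v,y+\eta)$ is a trajectory of \eqref{pH}. Thus the input-output map is affine, and its linear part does not depend on the initial state.
\end{itemize}
\end{theorem}
\proof
Call $w\in\RR^n$ \emph{admissible} if for every $s\in\RR$
\begin{equation}\label{adm}
\partial_{f(x)+sw}Q(x)\le2Q(x)RQ(x)\qquad\mbox{for all }x\in\Omega
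\end{equation}
and, in the case $\Omega\ne\RR^n$, the vector field $f+sw$ is forward complete on $\Omega$. By \eqref{crit}, every vector in $\ran F$ is admissible. We show that an admissible vector $w$ has three properties.

First, $w\in\NN$. Indeed, \eqref{adm} bounds $s\,\partial_wQ(x)$ from above for all real $s$. By Lemma~\ref{lem:N}, the vector $Aw=LQ(x)w$ is then constant.

Second, $\Omega+\RR w=\Omega$. We may assume that $\Omega\ne\RR^n$. For $\varepsilon>0$ the fields $\varepsilon f\pm w$ are forward complete on $\Omega$. By Lemma~\ref{lem:N}, $f$ extends smoothly to the open set $\Omega+\NN$, which contains the line $x+\RR w$ for every $x\in\Omega$. As $\varepsilon\to0$, the solutions starting at $x$ converge to $x\pm tw$ for each $t\ge0$. Hence $x+\RR w\subseteq\overline\Omega$. Since $x$ is an interior point of the convex set $\Omega$, the whole line lies in $\Omega$.

Third, $Aw$ is admissible. The translation by $sw$ maps $\Omega$ onto itself. By \eqref{shift} it leaves $Q$ and its derivatives unchanged, while
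\[
f(x+sw)=f(x)+sAw .
\]
So the inequality $\partial_fQ\le2QRQ$ at the point $x+sw$ is \eqref{adm} for the vector $Aw$ at the point $x$. In the case $\Omega\ne\RR^n$, the field $f+sAw$ is forward complete because it is a translate of $f$.

By induction, all columns of all matrices $A(x)^jF$ are constant and admissible. This proves the statements on $\VV$, and i) is the case $\VV=\RR^n$. In ii) we have $\xi(t)\in\VV$, so the claim follows from \eqref{shift}.
\eproof

Note that the sign of $Q$ was not used in this proof. It remains to decide which uncontrollable modes can carry a nonlinearity. Undamped oscillations alone cannot, whereas any other uncontrollable mode can, even if its damping is arbitrarily small.

\begin{theorem}\label{thm:hautus}
Fix the coefficient matrices of \eqref{pH} and a matrix $Q_*>0$. Consider all pairs $(\Omega,\HH)$ with
\[
0\in\Omega,\qquad\nabla\HH(0)=0,\qquad Q(0)=Q_*,\qquad Q>0\mbox{ on }\Omega,
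\]
for which \eqref{pH} is global and vpH. All these Hamiltonians are quadratic if and only if
\begin{equation}\label{hautus}
\rank[\lambda I-(J-R)Q_*,\ B-P]=n\qquad\mbox{for }\lambda=0\mbox{ and for all }\lambda\mbox{ with }{\rm Re}\,\lambda<0 .
\end{equation}
\end{theorem}
\proof
Suppose that \eqref{hautus} holds. By Theorem~\ref{thm:ports} the splitting $\VV\oplus(Q\VV)^\perp$ is constant. In adapted linear coordinates we have
\[
\Omega=\RR^{n_1}\times\Omega_2,\qquad \HH=\tfrac12x_1^TQ_1x_1+\HH_2(x_2),\qquad L_{21}=0,\qquad F_2=0 .
\]
If the second block is absent, we are done. Otherwise put $Q_2=\nabla^2\HH_2$. The eigenvalues of $L_{22}Q_2(0)$ are uncontrollable eigenvalues of $(LQ_*,F)$. They lie in the closed left half plane because $R\ge0$, so by \eqref{hautus} they are purely imaginary and nonzero. Taking the trace gives $\tr(R_{22}Q_2(0))=0$. Hence $R_{22}=0$, and $L_{22}=J_{22}$ is invertible.

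Now \eqref{crit} gives $\dot Q_2\le0$, so $\dot x_2=J_{22}\nabla\HH_2(x_2)$ is a lossless vpH system. The function $\HH_2$ is convex and has a nondegenerate minimum, so its sublevel sets are bounded. The solutions exist for all $t\ge0$, by assumption if $\Omega\ne\RR^n$ and by conservation of $\HH_2$ otherwise. By Lemma~\ref{lem:rec}~i) the Hessian is conserved, and by Corollary~\ref{cor:rigid}~ii) $\HH_2$ is quadratic.

Suppose now that \eqref{hautus} fails at $\lambda$. We construct a nonquadratic Hamiltonian
\[
\HH(x)=\tfrac12x^TQ_*x+h(z),\qquad z=Zx,\qquad h(z)=\tfrac1{2k}|z|^{2k},\quad k\ge2 .
\]
It has the required derivatives at $0$ and satisfies $Q=Q_*+Z^T\nabla^2h\,Z>0$. By Lemma~\ref{lem:crit} it suffices to achieve $\dot Q\le0$ on a domain on which the system is global.

If $\lambda\le0$ is real, let $Z\ne0$ be a real row vector with $ZLQ_*=\lambda Z$ and $ZF=0$, and take $k=2$. Then $\dot z=\lambda z-(ZRZ^T)z^3$, and $\dot Q=6z\dot z\,Z^TZ\le0$ on $\Omega=\RR^n$.

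Otherwise $\lambda=-\alpha+i\beta$ with $\alpha>0$ and $\beta\ne0$. A complex left null vector of the matrix in \eqref{hautus} defines a real linear map $Z$ onto $\CC=\RR^2$, and
\begin{equation}\label{zdot}
\dot z=\lambda z+|z|^{2k-2}ZLZ^Tz .
\end{equation}
We have $\nabla^2h=|z|^{2k-2}I+(2k-2)|z|^{2k-4}zz^T$. In the orthonormal basis $z/|z|$, $iz/|z|$ of $\RR^2$, the derivative of $\nabla^2h$ along \eqref{zdot} has the matrix
\[
-(2k-2)|z|^{2k-2}\begin{bmatrix}(2k-1)\alpha&-\beta\\-\beta&\alpha\end{bmatrix}+O(|z|^{4k-4}).
\]
Choose $k\ge2$ with $(2k-1)\alpha^2>\beta^2$. Then the leading term is negative definite for $z\ne0$. Hence $\dot Q\le0$ on the convex set $\Omega=\{x\mid|Zx|<\delta\}$ for small $\delta>0$. By \eqref{zdot} and $R\ge0$, the norm $|z|$ does not increase for any input. Moreover, $\dot x-LQ_*x-Fu$ is bounded on $\Omega$. So all solutions exist in $\Omega$ for all $t\ge0$, and the system is global.
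\eproof

\section{Descriptor systems of index two}\label{sec:dae}

In this section $Q>0$. We add $\ell$ constraints with multiplier $\mu$ and consider
\begin{align}
\dot x&=(J-R)\nabla\HH(x)+G(x)\mu+(B-P)u,\nonumber\\
0&=-G(x)^T\nabla\HH(x),\label{dae}\\
y&=(B+P)^T\nabla\HH(x)+(S+N)u,\nonumber
\end{align}
with a smooth function $G:\Omega\to\RR^{n,\ell}$. Let ${\mathcal X}$ be the zero set of $G^T\nabla\HH$, and let $\Gamma$ be the Jacobian of this map. We assume that $\Gamma G$ is invertible on ${\mathcal X}$, so that the differentiation-index is two. Then ${\mathcal X}$ is a manifold with tangent spaces $\ker\Gamma$, and each of its points lies on a solution.

The linearization in the variables $(\xi,\nu)$ has $E=\diag(I,0)$. The Hessian of $\HH$ with respect to $(x,\mu)$ is $\diag(Q,0)$. Hence Definition~\ref{def:lin} allows exactly the factors
\begin{equation}\label{factor}
\QQ=\begin{bmatrix}Q&0\\C_1&C_2\end{bmatrix}
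\end{equation}
with arbitrary $C_1,C_2$. We first show that, on the whole space, a genuine state dependence of the constraint matrix is not possible.

\begin{theorem}\label{thm:flat}
Suppose that $\Omega=\RR^n$, $Q>0$, $\nabla\HH(0)=0$, and that the index two system \eqref{dae} is vpH. Then $\ran G(x)=\ran G(0)$ for all $x\in{\mathcal X}$, and ${\mathcal X}=\{x\mid G(0)^T\nabla\HH(x)=0\}$.
\end{theorem}
\proof
If $\Gamma\xi=0$ and $v=0$, then the form \eqref{rho} equals $c(\xi)-\xi^TQG\nu$, where $c(\xi)$ does not depend on $\nu$. It is nonnegative for all $\nu$, so $G^TQ\xi=0$. Comparing dimensions, we obtain $Q\ker\Gamma=\ker G^T$ on ${\mathcal X}$.

The map $\nabla\HH$ is a diffeomorphism of $\RR^n$ onto an open convex set ${\mathcal O}$, see \cite[Theorem~26.5]{Roc}. So ${\mathcal E}=\nabla\HH({\mathcal X})$ is a closed submanifold of ${\mathcal O}$ that contains $0$. Its tangent space at $e=\nabla\HH(x)$ is $\ker G(x)^T$, which contains $e$. Thus the radial vector field is tangent to ${\mathcal E}$, and $te\in{\mathcal E}$ for $0\le t\le1$. Differentiation at $t=0$ gives $e\in\ker G(0)^T$. Therefore ${\mathcal E}$ is open and closed in the convex set ${\mathcal O}\cap\ker G(0)^T$, and the two sets coincide. Both claims follow.
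\eproof

\begin{example}{\rm
Consider a multibody system on the whole space with $\HH=V(q)+\frac12p^T\tilde M^{-1}p$, where $\tilde M>0$ is constant, $\nabla^2V>0$ and $\nabla V(0)=0$. Let it be subject to the velocity constraint $\Psi(q)\dot q=0$, with $\Psi$ of full row rank. Then $G=[0,\Psi(q)]^T$ and $\Gamma G=\Psi\tilde M^{-1}\Psi^T$, and ${\mathcal X}$ contains all points $(q,0)$. By Theorem~\ref{thm:flat}, the system can be vpH only if $\ker\Psi(q)$ is independent of $q$.
}\end{example}

From now on let $G$ be constant. We choose coordinates $x=(x_1,x_2)$ with $G=[0,I]^T$. The constraint $\nabla_{x_2}\HH=0$ can always be solved locally as $x_2=\psi(x_1)$. The \emph{reduced system} is \eqref{pH} with the coefficients $J_{11},R_{11},B_1,P_1,S,N$ and the Hamiltonian $\hat\HH(x_1)=\HH(x_1,\psi(x_1))$. Its trajectories correspond bijectively to those of \eqref{dae}.

Definition~\ref{def:lin} also imposes an inequality on variations that violate the constraint. The freedom in \eqref{factor} turns out to be enough to compensate for this.

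\begin{theorem}\label{thm:red}
Let $Q>0$ and $G=[0,I]^T$, and let ${\mathcal X}$ be the graph of $\psi$ over a connected open set $\Omega_1$. Then \eqref{dae} is vpH if and only if the reduced system on $\Omega_1$ is vpH.
\end{theorem}
\proof
Fix a trajectory. Let $\rho_0(\xi,v)$ be the quadratic form of the matrix in \eqref{crit}, with $\dot Q$ now taken along this trajectory. For the factor \eqref{factor}, the form \eqref{rho} is
\begin{equation}\label{rhodae}
\rho=\rho_0(\xi,v)+\bigl(C_1\xi+(C_2-I)\nu\bigr)^TG^TQ\xi .
\end{equation}
Let $X$ be the Jacobian of $x_1\mapsto(x_1,\psi(x_1))$, and let $\hat Q=\nabla^2\hat\HH$. Then
\[
\ran X=\ker G^TQ,\qquad QX=\begin{bmatrix}\hat Q\\0\end{bmatrix},\qquad \hat Q=X^TQX>0 .
\]
The first block of $\dot X$ vanishes, so $\dot X^TQX=0$ and $\frac{d}{dt}\hat Q=X^T\dot QX$. Hence $\rho_0(X\xi_1,v)$ is the form of the matrix \eqref{crit} for the reduced system. If \eqref{dae} is vpH, this form is nonnegative by \eqref{rhodae}, and the reduced system is vpH by Lemma~\ref{lem:crit}.

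Conversely, suppose that $\rho_0(\xi,v)\ge0$ whenever $G^TQ\xi=0$. Let $\Pi=I-G(G^TQG)^{-1}G^TQ$, which is a projector onto $\ker G^TQ$. With the pseudoinverse $S^+$ of $S$, put
\[
\rho_1(\xi,v)=\rho_0\bigl(\Pi\xi,\ v+S^+P^TQ(I-\Pi)\xi\bigr)\ge0 .
\]
Since $W\ge0$, we have $SS^+P^T=P^T$. So $\rho_1$ and $\rho_0$ have the same terms involving $v$, and $\rho_1-\rho_0=\xi^TD\xi$ with a smooth symmetric matrix function $D$. This difference vanishes on $\ran\Pi$, i.~e., $\Pi^TD\Pi=0$. Consequently
\[
\xi^TD\xi=\xi^T(I+\Pi)^TD(I-\Pi)\xi=(C_1\xi)^TG^TQ\xi\quad\mbox{for}\quad C_1=(G^TQG)^{-1}G^TD(I+\Pi).
\]
With this $C_1$ and with $C_2=I$, the factor \eqref{factor} is invertible and $\rho=\rho_1\ge0$. Lemma~\ref{lem:rho} completes the proof.
\eproof

The results of Sections~\ref{sec:lossless} and~\ref{sec:diss} thus carry over to $\hat\HH$, and the rank test can be stated in the original coefficients. Suppose that $\Omega=\Omega_1\times\RR^\ell$ is convex and $\nabla\HH(0)=0$. Then $\HH$ has bounded sublevel sets, so $\hat\HH(x_1)=\min_{x_2}\HH(x_1,x_2)$ is defined on all of $\Omega_1$. In this situation we call \eqref{dae} \emph{global} if the reduced system is global.

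\begin{corollary}
Fix the coefficient matrices of \eqref{dae}, with $G=[0,I]^T$, and a matrix $Q_*>0$. Every global vpH system \eqref{dae} with $Q>0$, $\nabla\HH(0)=0$ and $Q(0)=Q_*$ has a quadratic reduced Hamiltonian if and only if
\[
\rank\begin{bmatrix}\lambda I-(J-R)Q_*&-G&B-P\\G^TQ_*&0&0\end{bmatrix}=n+\ell
\]
for $\lambda=0$ and for all $\lambda$ with ${\rm Re}\,\lambda<0$.
\end{corollary}
\proof
Let $\hat Q_*=\hat Q(0)$, which is a Schur complement of $Q_*$. A left null vector $(a_1,a_2,b)$ of the displayed matrix has $a_2=0$, and $b$ is determined by $a_1$. A vector $a_1$ extends to a left null vector if and only if $a_1^TF_1=0$ and $[a_1^T,0](\lambda I-LQ_*)$ vanishes on $\ker G^TQ_*=\ran X(0)$. The second condition says that $a_1^T(\lambda I-L_{11}\hat Q_*)=0$. So the rank condition is \eqref{hautus} for the reduced system.

Its sufficiency now follows from Theorems~\ref{thm:hautus} and~\ref{thm:red}. If it fails, the proof of Theorem~\ref{thm:hautus} gives a global vpH reduced system with the nonquadratic Hamiltonian $\frac12x_1^T\hat Q_*x_1+h(Zx_1)$ on some $\Omega_1$. This is the reduced Hamiltonian of $\frac12x^TQ_*x+h(Zx_1)$ on $\Omega_1\times\RR^\ell$, and Theorem~\ref{thm:red} applies again.
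\eproof

\section*{Conclusion}

Being port-Hamiltonian and having port-Hamiltonian linearizations, with the Hessian as energy matrix, are very different properties. For global systems with constant coefficients, the two together confine every nonlinearity to the uncontrollable part. When the Hessian is positive definite, a rank test at the energy minimum decides whether any nonlinearity is possible, also under index two constraints with a constant constraint matrix. Lossless systems that conserve a positive definite Hessian have been classified on arbitrary connected domains, and their nonlinear oscillators are parametrized by holomorphic prepotentials. State dependent matrices $J$, $R$, $B$ and storage metrics other than the Hessian are not covered by these results.

\end{document}
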